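\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Reg}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{The Critical Latent Dimension of JEPA-Based World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Joint Embedding Predictive Architecture (JEPA) is trained in a latent space of its own choosing, so a low loss need not mean that it can plan. We determine how large the latent dimension must be before minimizing the spectral JEPA objective guarantees planning. The answer holds for every smooth, volume-preserving, regularly controllable system on a closed manifold, with nonlinear encoders and predictors. For $L$-Lipschitz encoders the critical dimension is $\Theta(L^{d_*})$, where $d_*$ is the largest dimension of a proper factor, that is, a partial description of the state that predicts its own future. Below this order, some global minimizer has zero prediction error and exactly isotropic embeddings, yet misses at least half of all goals with every planner. At this order, all global minimizers have vanishing regret. The exponent cannot be read from the co-occurrence spectrum, which is the same for all these systems. We also give a risk level that certifies planning without optimality, and a finite-sample bound. Finally, with Gaussian repulsion on unnormalized embeddings, a latent dimension bounded independently of $L$ suffices in every such system. For $b$ independent rotors, the required dimension falls from $\Theta(L^{2b-2})$ to at most $4b$.
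\end{abstract}

\section{Introduction}

World models based on Joint Embedding Predictive Architectures (JEPAs) \citep{lecun,vjepa2,lewm} learn an encoder together with an action-conditioned predictor. They plan by steering the predicted embedding toward the embedding of a goal. Since no observation is reconstructed, the encoder may discard information, and only the anti-collapse term limits what it discards.

\citet{cui} asked how pretraining error controls planning, and what role the latent dimension $k$ plays. They identified a spectral JEPA objective with the factorization of an action-conditioned co-occurrence matrix, and their regret bounds contain the singular value tail $\sum_{i>k}\sigma_i^2$ of that matrix. For deterministic invertible dynamics, however, every singular value is one. The tail is then large until $k$ reaches the number of states, and on a continuous state space it is infinite for every $k$. The question thus remains open in the deterministic setting that their multi-step analysis addresses. It matters in practice, since trained JEPAs sometimes lose a whole object while their embeddings remain spread out \citep{zhu,ren}.

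In this paper, we determine the required latent dimension up to constant factors. A \emph{factor} of a controlled system is a function of the state whose next value depends only on its present value and the action. The velocity of a point mass is one example, and the state of one of two independent bodies is another. An encoder that retains only a factor predicts perfectly. We show that it can also satisfy the uniformity term perfectly, by folding an $s$-dimensional factor through about $L^s$ latent directions, where $L$ is its Lipschitz constant. We then show that factors are the only obstruction. With $d_*$ the largest dimension of a proper factor, the least latent dimension at which all minimizers can plan is
\[
k_*(L)=\Theta\big(L^{d_*}\big).
\]

We make three contributions.
\begin{itemize}
\item We prove this law for every smooth, volume-preserving, regularly controllable system on a closed manifold (Theorems \ref{thm:opt} and \ref{thm:main}). It needs no linearity, Gaussianity, genericity or spectral decay.
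\item We show that any model whose risk is below a threshold of explicit order in $L$ can plan, and we bound its multi-step regret by its one-step mean squared error (Theorem \ref{thm:cert}). This gives a finite-sample guarantee with no spectral tail (Theorem \ref{thm:finite}).
\item We prove that the cost $L^{d_*}$ can be removed by changing the anti-collapse mechanism (Theorem \ref{thm:gauss}). We compute the exponent for a family of mechanical systems on one state space of dimension $d$, where it takes the values $0$, $d-2$ and $d$ (Theorem \ref{thm:rotor}).
\end{itemize}

\section{Related Works}

\textbf{Theory of JEPA-based world models.}
We take the objective and the questions from \citet{cui}. \citet{klindt} prove linear identifiability for Gaussian worlds, and \citet{zhang} extend it to controlled linear Gaussian dynamics. \citet{liu} treat nonlinear stochastic transitions with a likelihood and entropy objective, under a rank condition on the transition densities. These identifiability theorems take the latent dimension equal to the state dimension. \citet{you} study the gap between prediction error and control quality. \citet{ren} analyze how modes compete for latent capacity in a linear model, and both they and \citet{zhu} observe the loss of objects experimentally. Our results cover nonlinear dynamics with a free latent dimension, and give matching upper and lower bounds on that dimension.

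\textbf{Inductive bias and feature suppression.}
The uniformity term originates in spectral contrastive learning \citep{haochen21}. \citet{saunshi} showed that analyses which ignore the function class can be vacuous. \citet{haochen23} showed on clustered examples that restricted classes, including Lipschitz classes, reduce the dimension needed. Feature suppression is well known in contrastive learning \citep{robinson}, and \citet{xue} showed that a larger embedding can alleviate it. Our law can be viewed as a sharp dynamical form of these observations. The Gaussian uniformity potential is due to \citet{wang}.

\textbf{Quotients and isotropic position.}
Lemma \ref{lem:quot} is a version, for forward-invariant relations, of the quotient theorem of \citet{sussmann}. Its proof uses homogeneity in the spirit of \citet{repovs}. Our chains of pairs are smooth analogues of the orbital graphs in the primitivity criterion of \citet{higman}. The last step of Lemma \ref{lem:iso} is the radial rescaling of \citet{forster}, arranged so that its condition number stays bounded as $k$ grows.

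\section{Mathematical Formulations}

This section specifies the worlds, the models, the planner and the regret, and defines the two exponents that appear in the results.

\subsection{Controlled Worlds}

The state space $\X$ is a compact connected Riemannian manifold without boundary, of dimension $d\ge1$, with normalized volume $\mu$. We identify a state with its observation. Actions lie in $\A=[-1,1]^m$. The next state is $x^+=\Phi_ax$, where $\Phi$ is smooth in $(x,a)$ and each $\Phi_a$ is a diffeomorphism preserving $\mu$. For a \emph{word} $w=(a_0,\dots,a_{t-1})$, put $\Phi_w=\Phi_{a_{t-1}}\circ\dots\circ\Phi_{a_0}$. The word is \emph{regular at $x$} if it lies in the interior of $\A^t$ and the differential of $w\mapsto\Phi_wx$ is surjective there. We assume throughout the following nonlinear form of the Kalman rank condition.

\begin{assumption}[Regular Controllability]\label{ass}
There is $H$ such that, for all $x,p\in\X$, some word of length $H$ is regular at $x$ and takes $x$ to $p$.
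\end{assumption}

In such a world the normalized co-occurrence operator of \citet{cui} is composition with $\Phi_a$. It is unitary on $L^2(\mu)$, so its singular values do not distinguish one world from another.

\subsection{Pretraining}

\textbf{Models and objective.}
Fix a constant $\Lambda$. The class $\M(k,L)$ consists of all pairs $(f,g)$ with the following properties. The encoder $f$ is an $L$-Lipschitz map from $\X$ to the unit sphere of $\R^k$. The predictor $g$ is measurable, each $g(\cdot,a)$ is a $\Lambda$-Lipschitz self-map of the closed unit ball, and $\|g(f(x),a)\|=1$ for all $x,a$. One may think of $1/L$ as the finest resolution available to the encoder.

Let $x,x'\sim\mu$ and a uniform action $a$ be independent. The risk of \citet{cui}, averaged over actions, is
\begin{equation}\label{eq:risk}
\Risk(f,g)=\underbrace{\E\|g(f(x),a)-f(x^+)\|^2}_{=:\ \eps^2}+\E\big[g(f(x),a)^\top f(x')\big]^2 .
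\end{equation}
It attains its minimum on $\M(k,L)$ (Appendix \ref{app:prelim}).

\textbf{Collision mass.}
Write $D(x,y)=\|f(x)-f(y)\|$ and $Q=(\mu\otimes\mu)\{D\le1\}$.

\begin{lemma}[Risk Floor]\label{lem:floor}
Every normalized model satisfies $\Risk\ge 1/k+\eps^2/2$ and $Q\le8\Risk$.
\end{lemma}

The first inequality is a variant of the bound of \citet{welch}. The second shows that a small risk leaves few pairs of states with nearby embeddings.

\subsection{Action Planning and Evaluation}

Fix a horizon $T\ge H$ and a tolerance $r>0$. Draw the start $x_0$ and the goal $x_g$ independently from $\mu$. For $w\in\A^T$, let $\hat z(x_0,w)$ be obtained by iterating $g$ from $f(x_0)$. The planning cost is $\|\hat z(x_0,w)-f(x_g)\|$. The \emph{exact planner} minimizes it over $\A^T$. The \emph{shooting planner} minimizes it over $N$ independent uniform words, and returns $\hat w$.

Every goal is reachable, so the regret of a planner is its probability of missing the goal. For the shooting planner we write
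\[
\Reg_N(f,g)=\Prob\big(\dist(\Phi_{\hat w}x_0,x_g)\ge r\big),\qquad \Reg(f,g)=\inf_N\Reg_N(f,g).
\]

We fix $\Lambda\ge\Lambda_0$ and $r\le r_0$, where $\Lambda_0\ge2$, $r_0$ and an integer $k_0$ depend only on the world and are chosen in the proofs. Constants $c,C,L_0>0$ may depend on the world and on $\Lambda,T,r$. They never depend on $k$, $L$, $N$, the sample size or the model. We always assume $L\ge L_0$.

\begin{definition}[Critical Latent Dimension]
$k_*(L)$ is the least $k\ge k_0$ such that every minimizer of $\Risk$ on $\M(k,L)$ has $\Reg\le1/4$.
\end{definition}

\subsection{Factors and Chains}

\begin{definition}[Factor Dimension]
A \emph{factor} is a smooth surjective submersion $P:\X\to\mathcal Y$ such that $P\circ\Phi_a=\Psi_a\circ P$ for some maps $\Psi_a$. It is \emph{proper} if $P$ is not injective. The \emph{factor dimension} $d_*$ is the largest value of $\dim\mathcal Y$ over proper factors.
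\end{definition}

The map to a point is a proper factor, so $0\le d_*\le d$. We have $d_*=d$ exactly when the world is a nontrivial finite cover of a factor.

For models that are not minimizers we use a second exponent. Given $x\ne y$, a \emph{link} is a pair $(\Phi_wx,\Phi_wy)$ or its reverse, where $w$ is regular at both $x$ and $y$. A \emph{chain} is a finite sequence of links, each starting where the previous one ends. For given word lengths and orientations, the tuples of words that form a chain make up a manifold (Appendix \ref{app:sep}). Let $\rho(x,y)$ be the largest rank, at any chain, of the map sending a chain to its pair of endpoints. Define
\[
d_\circ=2d-\min_{x\ne y}\rho(x,y).
\]
The first endpoint alone has rank $d$. If $P(x)=P(y)$ for a factor $P$, the endpoints lie in the manifold $\{(p,q):P(p)=P(q)\}$ of dimension $2d-\dim\mathcal Y$. Hence $d_*\le d_\circ\le d$. The two exponents agree in all examples of Section \ref{sec:ex}.

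\section{Latent Dimension and Generalization Bounds}

We first bound regret by risk and construct exact minimizers. We then determine the critical dimension and turn to finite samples. All proofs are in the appendix.

\subsection{From Pretraining Risk to Planning Regret}

\begin{theorem}[Risk Certificate]\label{thm:cert}
If $(f,g)\in\M(k,L)$ has $\Risk(f,g)\le cL^{-d_\circ}$, then for every $N$,
\[
\Reg_N(f,g)\le\exp(-cNL^{-d})+C\eps\sqrt{N\,\Risk(f,g)} .
\]
If in addition $g$ is $\Lambda L$-Lipschitz in the action and $\eps^2\le cL^{-d-m}$, then the exact planner ends within $r$ of the goal for every start and every goal.
\end{theorem}

Theorem \ref{thm:cert} does not assume that the encoder preserves the state. The reason is that a confusion between two states cannot stay isolated. An accurate predictor carries it along every link, and the triangle inequality carries it along every chain. This forces a collision mass of at least a constant times $L^{-d_\circ}$, which the uniformity term detects. Since $Q$ is always at least a constant times $L^{-d}$, the certificate is useful when $d_\circ<d$.

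\subsection{Minimizers of the Pretraining Risk}

\begin{theorem}[Every Factor Gives a Global Minimizer]\label{thm:opt}
Let $P:\X\to\mathcal Y$ be a factor of dimension $s\ge1$, and let the constants also depend on $P$. For $k_0\le k\le cL^s$, some model in $\M(k,L/2)$ satisfies
\[
\eps=0,\qquad \E f(x)f(x)^\top=I/k,\qquad f(x)=f(y)\iff P(x)=P(y).
\]
Its risk is $1/k$, so it minimizes $\Risk$ on $\M(k,L)$. If $P$ is proper, every planner that sees the goal only through $f(x_g)$ has regret at least $1/2$.
\end{theorem}

We use Theorem \ref{thm:opt} for the identity factor and, if $d_*\ge1$, for one proper factor of dimension $d_*$. The first case shows that the minimum risk is exactly $1/k$ for $k_0\le k\le cL^d$. The second shows that, up to dimension $cL^{d_*}$, a model that fails attains the same value. The lower bound includes planners that know the dynamics and observe the true current state. It also shows that the threshold in Theorem \ref{thm:cert} has the optimal order whenever $d_\circ=d_*\ge1$.

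\subsection{The Critical Latent Dimension}

\begin{theorem}[Main Theorem]\label{thm:main}
In every world satisfying Assumption \ref{ass},
\[
cL^{d_*}\le k_*(L)\le CL^{d_*}.
\]
More precisely, consider the statement that every minimizer of $\Risk$ on $\M(k,L)$ satisfies
\begin{equation}\label{eq:good}
\Reg(f,g)\le CL^{-d/2}\sqrt{\log L}.
\end{equation}
\begin{enumerate}
\item[(i)] If $d_*<d$, it holds for every $k\ge CL^{d_*}$. If also $k\le cL^d$, every minimizer has an injective encoder, $\eps=0$ and $\Reg=0$.
\item[(ii)] If $d_*=d$, it holds for some $k$ between $L^d$ and $CL^d$.
\end{enumerate}
\end{theorem}

The worst regret among minimizers therefore drops from at least $1/2$ to $o(1)$ within a constant factor of $L^{d_*}$. When $d_*=0$, a constant latent dimension suffices however expressive the encoder is. When $d_*\ge1$, no fixed dimension suffices for all $L$, so some restriction on the encoder is unavoidable in any guarantee for \eqref{eq:risk}. In case (ii) we do not claim \eqref{eq:good} for all larger $k$.

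\subsection{Finite-Sample Planning Guarantee}

Take $n$ independent tuples $(x,a,x^+,x')$ and a class $\mathcal H\subseteq\M(k,L)$. Let $(\hat f,\hat g)$ minimize the empirical version of \eqref{eq:risk} on $\mathcal H$, and let $\mathfrak R_n$ be the Rademacher complexity of the corresponding loss class.

\begin{theorem}[Finite-Sample Bound]\label{thm:finite}
For $\delta\in(0,1)$, put
\[
\Delta=\underbrace{\inf_{\mathcal H}\Risk-\frac1k}_{\text{approximation error}}
+\underbrace{4\mathfrak R_n+10\sqrt{\frac{\log(2/\delta)}{2n}}}_{\text{sample error}} .
\]
If $1/k+\Delta\le cL^{-d_\circ}$, then with probability at least $1-\delta$, for every $N$,
\[
\Reg_N(\hat f,\hat g)\le\exp(-cNL^{-d})+C\sqrt{N\Delta\,(1/k+\Delta)} .
\]
\end{theorem}

For $CL^{d_\circ}\le k\le cL^d$, the approximation error is zero as soon as $\mathcal H$ contains the model of Theorem \ref{thm:opt} for the identity factor. If $\mathfrak R_n\to0$, the regret then tends to zero at a fixed latent dimension, although the singular value tail is infinite.

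\subsection{Trade-off between Latent Dimension and Encoder Capacity}

Theorem \ref{thm:main} can also be read at a fixed large $k$. Suppose $1\le d_*<d$. The risk reaches its floor $1/k$ once $L\ge Ck^{1/d}$. Throughout the window
\[
Ck^{1/d}\le L\le ck^{1/d_*},
\]
the encoder can reach that floor only by using the whole state. Once $L\ge Ck^{1/d_*}$, it can reach the floor with part of the state. Making the encoder more expressive can therefore destroy the planning guarantee without changing the optimal loss, even with infinite data. The latent dimension helps by presenting more directions than any proper factor can fill.

\subsection{An Extension: Removing the Dimension Cost}

The upper bounds use the uniformity term only to make collisions rare. On a unit sphere of fixed dimension they cannot be made arbitrarily rare, which suggests enlarging the radius of the latent space instead of its dimension. Let $\M_G(k,L)$ consist of the $L$-Lipschitz encoders with values in the closed ball of radius $L$ in $\R^k$, together with measurable predictors for which each $g(\cdot,a)$ is a $\Lambda$-Lipschitz self-map of that ball. Define
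\[
\Risk_G(f,g)=\eps^2+\E\exp\big(-\|g(f(x),a)-f(x')\|^2\big).
\]

\begin{theorem}[Bounded Dimension with Gaussian Repulsion]\label{thm:gauss}
If $d_*<d$, then for every $k\ge2d$, every minimizer of $\Risk_G$ on $\M_G(k,L)$ satisfies \eqref{eq:good}. If $d_*=d$, the same holds for all but at most $C$ values of $k\ge2d$.
\end{theorem}

The data, the Lipschitz constants and the planner are the same as before. The required dimension is now bounded independently of $L$ in every world.

\section{Worked Examples}\label{sec:ex}

\paragraph{Setup.}
Consider $b$ rotors with angles $\theta$ and velocities $\omega$ in $(\R/2\pi\mathbb Z)^b$, so that $d=2b$. For $a\in[-1,1]^b$, let
\[
\omega^+=\omega+\nabla U(\theta)+4a,\qquad\theta^+=\theta+\omega^+,\qquad
U(\theta)=\kappa_1\sum_i\cos\theta_i+\kappa_2\sum_{i<j}\cos(\theta_i-\theta_j).
\]
Here $\kappa_1$ is an external field and $\kappa_2$ is a coupling. The case $\kappa_1=\kappa_2=0$ is a periodic, undamped version of the point mass of \citet{cui}.

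\begin{theorem}[Exponents of Rotor Systems]\label{thm:rotor}
These worlds satisfy Assumption \ref{ass} with $H=2$, and their exponents are as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
World & Parameters & $d_*=d_\circ$ & $k_*(L)$\\
\midrule
Coupled rotors in a field & $\kappa_1\ne0,\ \kappa_2\ne0$ & $0$ & $\Theta(1)$\\
Independent rotors in a field & $\kappa_1\ne0,\ \kappa_2=0$ & $2b-2$ & $\Theta(L^{2b-2})$\\
No external field & $\kappa_1=0$ & $2b$ & $\Theta(L^{2b})$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\paragraph{Discussion.}
The three worlds share their state space, their stationary distribution and their singular values. The coupled system needs the smallest latent dimension, because no part of it can be predicted without the rest. For independent rotors the exponent grows linearly with the number of bodies, whereas $k=4b$ suffices for the objective of Theorem \ref{thm:gauss}. The constants depend on $b$, $\kappa_1$ and $\kappa_2$.

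\section{Conclusion}

We showed that the latent dimension at which spectral JEPA pretraining guarantees planning is $\Theta(L^{d_*})$, so it is set by the largest self-predicting part of the world. We also gave a risk certificate, a finite-sample bound, and an objective for which a bounded dimension suffices. The results concern deterministic, fully observed, volume-preserving dynamics explored with random actions. Their constants come partly from compactness and may grow exponentially with the horizon. They describe what the objective guarantees, and leave open which minimizer gradient descent selects below the threshold.

\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

\textbf{Specifying a model.}
Write $G(x,a)=g(f(x),a)$. To specify a model, it suffices to give $f$ and a measurable $G$ with the required norms such that
\begin{equation}\label{eq:adm}
\|G(x,a)-G(y,a)\|\le\Lambda D(x,y).
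\end{equation}
Indeed, by Kirszbraun's theorem a Lipschitz map between subsets of Euclidean spaces extends with the same constant. We extend $f(x)\mapsto G(x,a)$ and project onto the ball. The $\Lambda$-Lipschitz self-maps of the ball form a compact metric space, so the extension can be chosen measurably in $a$ by the measurable maximum theorem \citep[Theorem 18.19]{ab}. In particular, padding with zeros shows that the optimal risk is nonincreasing in $k$.

\textbf{Existence of minimizers.}
For fixed $f$ and $a$, the admissible maps $g(\cdot,a)$ form a nonempty compact set. The risk conditional on $a$ therefore has a minimizer, which can be selected measurably. The conditional minimum is lower semicontinuous in $f$, since the constraints are closed. By Fatou's lemma, so is its average over $a$. The encoders form a compact set by the Arzel\`a--Ascoli theorem, so a minimizer exists. Both paragraphs also apply to $\M_G$.

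\textbf{Consequences of controllability.}
Appending interior actions to a word preserves regularity at $x$. Any interior word becomes regular at $y$ after appending a word that is regular at the image of $y$. Hence links exist for all $x\ne y$. Moreover, there is $c_0>0$ such that, for $t\ge H$ and uniform $w\in\A^t$,
\begin{equation}\label{eq:minor}
\Prob(\Phi_wx\in\cdot)\ge c_0\,\mu\qquad\text{for all }x.
\end{equation}
For $t=H$, the submersion theorem gives such a bound near each pair $(x,p)$, and compactness makes it uniform. For $t>H$, condition on the first $t-H$ actions.

\textbf{Propagation of errors.}
Let $e(x,a)=\|G(x,a)-f(\Phi_ax)\|$. For a word $w$ of length $t$, with trajectory $x_0=x,x_1,\dots$, define
\[
\err(x,w)=\sum_{i<t}\Lambda^{t-1-i}e(x_i,a_i),\qquad e_J(x)=\sum_{t=1}^J\E_{w\in\A^t}\err(x,w).
\]
The usual induction \citep[cf.][]{asadi} gives $\|\hat z(x,w)-f(\Phi_wx)\|\le\err(x,w)$. Invariance of $\mu$ gives $\E\err(x,w)^2\le C_t\eps^2$ and $\E e_J(x)^2\le C_J\eps^2$. Comparing the rollouts from $x$ and $y$ gives
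\[
D(\Phi_wx,\Phi_wy)\le\Lambda^tD(x,y)+\err(x,w)+\err(y,w).
\]
Put $D_J(x,y)=D(x,y)+e_J(x)+e_J(y)$. If a random word of fixed length $t\le J$ has density at most $B$ with respect to the uniform law, then
\begin{equation}\label{eq:prop}
\E_w D(\Phi_wx,\Phi_wy)\le(\Lambda^J+B)\,D_J(x,y).
\end{equation}
For $0<\eta\le1$, call a model \emph{$(J,\eta)$-separating} if $D_J(x,y)>\eta$ whenever $\dist(x,y)\ge r$.

\begin{proof}[Proof of Lemma \ref{lem:floor}]
Let $\Sigma=\E f(x)f(x)^\top$ and $\Sigma_a=\E_xG(x,a)G(x,a)^\top$. Both have trace one, so the uniformity term conditional on $a$ is
\[
\tr(\Sigma_a\Sigma)=\Big\|\frac{\Sigma_a+\Sigma}2\Big\|_F^2-\frac14\|\Sigma_a-\Sigma\|_F^2\ge\frac1k-\frac14\|\Sigma_a-\Sigma\|_F^2 .
\]
Unit vectors satisfy $\|uu^\top-vv^\top\|_F^2=2-2(u^\top v)^2\le2\|u-v\|^2$. Since $\Phi_ax\sim\mu$, Jensen's inequality gives $\|\Sigma_a-\Sigma\|_F^2\le2\E_xe(x,a)^2$. Averaging over $a$ proves the first claim.

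If $D(x^+,x')\le1$, then $f(x^+)^\top f(x')\ge1/2$, so $e(x,a)+G(x,a)^\top f(x')\ge1/2$. The squares of these two terms then sum to at least $1/8$. The pair $(x^+,x')$ has law $\mu\otimes\mu$, which proves the second claim.
\end{proof}

\subsection{Exactly Isotropic Embeddings}

\begin{lemma}\label{lem:iso}
Let $\mathcal Y$ be a closed connected Riemannian manifold of dimension $s\ge1$, and let $\nu$ be a probability measure with a continuous positive density. For all large $k$ there is a map $F$ from $\mathcal Y$ to the unit sphere of $\R^k$ with $\int FF^\top d\nu=I/k$ and
\[
c\min\{1,k^{1/s}\dist(y,y')\}\le\|F(y)-F(y')\|\le C\min\{1,k^{1/s}\dist(y,y')\},
\]
where $c,C$ depend only on $\mathcal Y$ and $\nu$.
\end{lemma}

\begin{proof}
We add a small injective marker to a map that mostly takes basis vectors as values, and correct the second moment by a fixed point argument. The construction uses a small parameter $\gamma$. In Steps 1--4, constants are independent of $\gamma$ and $k$.

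\emph{Step 1: the marker.} Fix a $1$-Lipschitz smooth embedding $\iota:\mathcal Y\to\R^{2s}$. Let $\delta=C_0k^{-1/s}$ and let $\{y_l\}$ be a maximal $\delta$-separated set. For large $C_0$ it has at most $k/(5(2s+1))$ points. Put $\beta_l(y)=\min\{1,(3-\dist(y,y_l)/\delta)_+\}$, and let $A'(y)$ be the list of the blocks
\[
\beta_l(y)\,\big(1,\ 3\cdot\mathbf 1+(\iota(y)-\iota(y_l))/\delta\big)\in\R^{2s+1}.
\]
Let $A(y)\in\R^k$ consist of five copies of $A'(y)$, padded with zeros. Its entries are nonnegative, $1\le\|A\|\le C$, and it is $C/\delta$-Lipschitz. At each point at most $C$ entries are nonzero. By Cauchy--Schwarz, for every unit vector $\xi$ and measurable set $Z$,
\begin{equation}\label{eq:marker}
\int_Z(\xi^\top A)^2d\nu\le C\max_l\nu\big(Z\cap B(y_l,3\delta)\big).
\end{equation}
We also have
\begin{equation}\label{eq:proj}
\inf_{\lambda\in\R}\|A'(y)-\lambda A'(y')\|\ge c\min\{1,\dist(y,y')/\delta\}.
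\end{equation}
To see this, choose $l$ with $\beta_l(y)=1$. If $\beta_l(y')=0$, that block contributes at least $1$. Otherwise the two blocks are $(1,u)$ and a multiple of $(1,u')$, with $u'$ bounded. Then $\|u-u'\|\le C\|(1,u)-\lambda(1,u')\|$ for all $\lambda$, and $u-u'=(\iota(y)-\iota(y'))/\delta$.

\emph{Step 2: cells.} Fix a smooth triangulation of $\mathcal Y$, independent of $k$ and $\gamma$. In the Euclidean coordinates of each top simplex, take the grid cubes of side $\gamma\delta$ contained in its interior, and call them \emph{cells}. The \emph{core} of a cell is the concentric cube with $1-\gamma$ times its side, and the rest is its \emph{margin}. Each cell has mass at most $C\gamma/k$, and each margin has at most $C\gamma$ times the mass of its core.

Let $Z$ be the complement of the cores. It consists of the margins and of points within $C\gamma\delta$ of the $(s-1)$-skeleton. Therefore $\nu(Z)\le C\gamma$ and $\nu(Z\cap B(y_l,3\delta))\le C\gamma/k$. Choose $C/(\gamma^2\delta)$-Lipschitz functions $\chi_i:\mathcal Y\to[0,1]$ equal to $1$ on core $i$ and to $0$ outside cell $i$.

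\emph{Step 3: labels.} Let $\mathcal K$ be the compact convex set of symmetric traceless $k\times k$ matrices of operator norm at most $1/2$. For $E\in\mathcal K$, split $[0,1]$ into consecutive intervals $I_j$ of lengths $(1+E_{jj})/k$. Split it also into fixed intervals $I'_i$, with lengths proportional to the masses of the cores. Give cell $i$ the label
\[
v_i=\Big(\sqrt{|I_i'\cap I_j|/|I_i'|}\Big)_{j\le k}.
\]
This is a nonnegative unit vector that depends continuously on $E$. For small $\gamma$ it has at most two nonzero entries. Call the cell \emph{pure} if $v_i$ is a basis vector $\mathbf e_j$.

For each $j$, at most two impure cells have $v_{ij}\ne0$. Hence the pure cores labelled $\mathbf e_j$ have total mass $(1+E_{jj}+O(\gamma))/k$. Among the cells with $v_{ij}\ne0$, the margins and the impure cores have total mass $O(\gamma/k)$.

\emph{Step 4: the fixed point.} Define
\[
V=\sum_i\chi_iv_i+\gamma A,\qquad S=(I+E)^{1/2},\qquad W=\frac V{\|SV\|},\qquad F_E=SW .
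\]
By nonnegativity, $\|V\|\ge\max\{\chi_i,\gamma\}$ for every $i$. Let $W_0=\mathbf e_j/\sqrt{1+E_{jj}}$ on the pure cores labelled $\mathbf e_j$, and $W_0=0$ elsewhere. For every unit $\xi$, Step 3 gives $\int(\xi^\top W_0)^2d\nu=(1+O(\gamma))/k$. On a pure core we have $\|SV\|=\sqrt{1+E_{jj}}+O(\gamma)$. It follows that
\[
|\xi^\top(W-W_0)|\le C\cdot
\begin{cases}
\gamma|\xi_j|+\gamma|\xi^\top A|&\text{on a pure core labelled }\mathbf e_j,\\
|\xi^\top v_i|+\gamma|\xi^\top A|&\text{on an impure core }i,\\
|\xi^\top v_i|+|\xi^\top A|&\text{on the margin of cell }i,\\
|\xi^\top A|&\text{outside the cells.}
\end{cases}
\]
Now use $(\xi^\top v_i)^2\le\sum_{j:v_{ij}\ne0}\xi_j^2$, the masses from Step 3, and \eqref{eq:marker} on $\mathcal Y$ and on $Z$. We obtain $\int(\xi^\top(W-W_0))^2d\nu\le C\gamma/k$, and hence $\|I-k\int WW^\top d\nu\|_{\rm op}\le C\sqrt\gamma$. Consider
\[
\Gamma(E)=I+E-k\int F_EF_E^\top d\nu=S\Big(I-k\int WW^\top d\nu\Big)S .
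\]
This matrix is continuous in $E$, and it is traceless because $\|F_E\|=1$. Fix $\gamma$ small enough, independently of $k$, that $\Gamma$ maps $\mathcal K$ into itself. Brouwer's theorem gives $E$ with $\Gamma(E)=E$. Then $F=F_E$ has second moment $I/k$.

\emph{Step 5: distortion.} With $\gamma$ fixed, $V$ is $C/\delta$-Lipschitz and $c\le\|V\|\le C$. This gives the upper bound. The labels at $y$ and $y'$ occupy at most four coordinates, so they miss one of the five copies of $A'$. Restricting to that copy and using \eqref{eq:proj} gives the lower bound for $W$, and hence for $F=SW$.
\end{proof}

\subsection{Invariant Relations}

We use Godement's criterion \citep[Part II, Chapter III]{serre}: if an equivalence relation on $\X$ is a closed embedded submanifold of $\X\times\X$ on which the first projection is a submersion, then the quotient is a Hausdorff manifold and the quotient map is a submersion.

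\begin{lemma}\label{lem:quot}
Let $\sim$ be a closed equivalence relation on $\X$ such that $x\sim y$ implies $\Phi_ax\sim\Phi_ay$ for all $a$. Then its classes are the fibers of a factor $P:\X\to\mathcal Y$. For $\delta\le1$, the pairs $(p,q)$ with $q$ within $\delta$ of the class of $p$ have $\mu\otimes\mu$ measure at least $c\delta^{\dim\mathcal Y}$, where $c$ does not depend on the relation.
\end{lemma}

\begin{proof}
Work in charts. Call $v\in T_x\X$ a \emph{collision direction} if $v=\lim(y_n-x_n)/t_n$ for some $x_n\sim y_n$ with $x_n\to x$ and $t_n\downarrow0$. Let $K_x$ be the span of these directions.

Fix $x$, $p_0$ and a word $w$, regular at $x$, that takes $x$ to $p_0$. The implicit function theorem gives a smooth family $w(x',p)$, defined near $(x,p_0)$, with $w(x,p_0)=w$ and $\Phi_{w(x',p)}x'=p$. Define the local vector field $V_v(p)=\mathrm d\Phi_{w(x,p)}(x)\,v$. If $v$ is a collision direction, then uniformly in $p$ near $p_0$,
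\[
p\ \sim\ \Phi_{w(x_n,p)}y_n=p+t_nV_v(p)+o(t_n).
\]
Iterate this map $\lfloor t/t_n\rfloor$ times. Euler's method converges and the relation is closed, so each integral curve of $V_v$ stays in one class. In particular $V_v(p_0)$ is a collision direction, and $\mathrm d\Phi_wK_x\subseteq K_{p_0}$. Since $x$ and $p_0$ are arbitrary, all the spaces $K_x$ have the same dimension $s$. We can thus choose fields $V_1,\dots,V_s$ of this kind whose values at $p_0$ form a basis of $K_{p_0}$.

Let $\Sigma$ be a $(d-s)$-dimensional disc through $p_0$ transverse to $K_{p_0}$. If $\Sigma$ is small, no two distinct points of it are equivalent. Otherwise a limit of secants would give a nonzero collision direction tangent to $\Sigma$. The map
\[
(t,q)\mapsto\exp(t_1V_1)\cdots\exp(t_sV_s)\,q,\qquad t\in\R^s,\ q\in\Sigma,
\]
is a local diffeomorphism at $(0,p_0)$, and in these coordinates the classes are exactly the slices of constant $q$. So every class is a compact embedded $s$-dimensional submanifold without boundary.

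Each $\Phi_w$ embeds a class into a class, and hence onto a union of its components. By controllability all classes have the same finite number of components, so $\Phi_w$ maps classes onto classes. Over a neighborhood of $p_0$, the relation is therefore $\{(p,\Phi_{w(x,p)}q):q\sim x\}$. Godement's criterion gives $P$, with $\dim\mathcal Y=d-s$, and invariance gives the maps $\Psi_a$.

For the last claim, fix $x$, $p_0$ and the family $w(\cdot,\cdot)$ independently of the relation. Let $v_1,\dots,v_s$ be an orthonormal basis of $K_x$. The fields $V_{v_i}$ are tangent to the classes, so $t\mapsto\exp(\sum_it_iV_{v_i})\,p$ takes values in the class of $p$. Its differential at $0$ has singular values bounded below, and its second derivatives are bounded. These bounds are uniform over all orthonormal frames and all $p$ in a fixed neighborhood of $p_0$. The map is thus uniformly bi-Lipschitz on a fixed ball, and the $\delta$-neighborhood of its image has measure at least $c\delta^{d-s}$. Integrating over $p$ finishes the proof.
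\end{proof}

\subsection{Separation and Planning}\label{app:sep}

The two lemmas below use only the Lipschitz bounds on $f$ and $g$. They apply to both $\M$ and $\M_G$.

\textbf{Random chains.}
Consider a finite tree whose edges have orientations and prescribed word lengths. A \emph{configuration} for $(x,y)$ assigns a point to each vertex and a word $w$, regular at $x$ and $y$, to each edge, so that the edge goes from $\Phi_wx$ to $\Phi_wy$. Chains are the configurations on paths.

Starting from any edge, build the tree by attaching one edge at a time. Each new word is subject to one equation, $\Phi_wx=p$ or $\Phi_wy=p$, which is submersive in that word. By induction, the triples consisting of $x$, $y$ and a configuration form a manifold, and the projection to $(x,y,w)$ is a submersion for each edge.

Near a given triple we may therefore use coordinates $(x,y,\vartheta)$, in which each word is a submersive function of $\vartheta$. Draw $\vartheta$ uniformly from a sufficiently small cube. Then every word has a bounded density, uniformly for $(x,y)$ near the given pair. By \eqref{eq:prop} and the triangle inequality, any two vertices $p,q$ of this random configuration satisfy
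\begin{equation}\label{eq:chain}
\E D(p,q)\le C D_J(x,y).
\end{equation}
Here $C$, $J$ and the neighborhood depend on the configuration, but not on the model.

\begin{lemma}[Separation]\label{lem:sep}
\leavevmode
\begin{enumerate}
\item[(a)] There are $J,\eta,c$ such that every model with $Q\le cL^{-d_\circ}$ is $(J,\eta)$-separating.
\item[(b)] Suppose $d_*<d$. For every $B$ there are $J,\eta$ such that, for large $L$, every model with $Q\le BL^{-d}$ is $(J,\eta)$-separating.
\item[(c)] There are $\eta,r',c$ such that every model that is not $(H,\eta)$-separating has
\[
Q_{\rm far}:=(\mu\otimes\mu)\{D\le1/2,\ \dist\ge r'\}\ge cL^{-d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The pairs at distance at least $r$ form a compact set. For (a) and (b), it therefore suffices to fix such a pair $(x_*,y_*)$ and to bound $Q$ from below whenever a nearby pair has $D_J(x,y)\le\eta$. We then pass to a finite cover, taking the largest $J$ and the smallest $\eta$.

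(a) Choose a chain whose endpoint map has rank $\rho=\rho(x_*,y_*)\ge2d-d_\circ$, and randomize it as above. Some $\rho$ coordinates of its endpoints $(p,q)$ are submersive in $\vartheta$. After shrinking the cube and the neighborhood, each ball of radius $2\delta$ in $\X\times\X$, with the maximum metric, contains $(p,q)$ with probability at most $C\delta^\rho$.

For small $\eta$, \eqref{eq:chain} gives $D(p,q)\le1/4$ with probability at least $1/2$. Thus a maximal $2\delta$-separated subset of $\{D\le1/4\}$ has at least $c\delta^{-\rho}$ points. Take $\delta=1/(8L)$. The open $\delta$-balls about these points are disjoint, and $D\le1/2$ on them. Hence $Q\ge c\delta^{2d-\rho}\ge c'L^{-d_\circ}$.

(b) Write $p\approx q$ if $p=q$ or some chain for $(x_*,y_*)$ joins $p$ to $q$. This is an equivalence relation different from equality. It is preserved by interior actions, since an action can be appended to every word of a chain.

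We claim that some class is infinite. Suppose all are finite. By injectivity and controllability they have equal size, so interior words map classes onto classes. Locally in $p$, the class of $p$ is then the image of the class of $x_*$ under $\Phi_{w(x_*,p)}$, with $w(\cdot,\cdot)$ as in the proof of Lemma \ref{lem:quot}. So the relation is closed, and by continuity it is preserved by all actions. Lemma \ref{lem:quot} gives a proper factor with finite fibers, which contradicts $d_*<d$.

Given $M$, we can therefore join one point to $M$ distinct points by chains. These chains form a configuration on a tree. Randomize it over a cube so small that its $M$ leaves stay a fixed positive distance apart. Then append one independent uniform word of length $H$ to all its words. The words still have bounded densities, so \eqref{eq:chain} holds with new constants. The leaves $q_1,\dots,q_M$ remain $\sigma$-separated for some fixed $\sigma>0$. By \eqref{eq:minor}, the law of the root $p$ now dominates $c_0\mu$.

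For $\eta$ small in terms of $M$, we have $\max_iD(p,q_i)\le1/4$ with probability at least $1-c_0/2$. So the points $p$ that have no $M$ such $\sigma$-separated partners have $\mu$-measure at most $1/2$. For $L\ge1/\sigma$, the balls of radius $1/(4L)$ about the partners are disjoint. Thus $Q\ge cML^{-d}$, with $c$ independent of $M$. Choose $M>B/c$.

(c) Suppose $D_H(x,y)\le\eta$ and $\dist(x,y)\ge r$. For uniform $w\in\A^H$, put $p=\Phi_wx$ and $q=\Phi_wy$. By compactness, $\dist(p,q)\ge2r'$ for a constant $r'>0$. For small $\eta$, \eqref{eq:prop} gives $D(p,q)\le1/4$ with probability at least $1-c_0/2$. By \eqref{eq:minor}, the points $p$ with such a partner have measure at least $1/2$. The balls of radius $1/(4L)\le r'$ about the partners give the claim.
\end{proof}

\begin{lemma}[Planning]\label{lem:plan}
A $(J,\eta)$-separating model satisfies
\[
\Reg_N\le\exp(-cNL^{-d})+C\eps^2+C\eps\sqrt{NQ},
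\]
with constants that also depend on $J$ and $\eta$. In particular, if $\eps^2$ and $Q$ are $O(L^{-d})$, then \eqref{eq:good} holds.
\end{lemma}

\begin{proof}
Put $\tau=\eta/5$. Given $x_0$, call $w\in\A^T$ \emph{bad} if $\err(x_0,w)>\tau$ or $e_J(\Phi_wx_0)>\tau$. For random $x_0$ and uniform $w$, this has probability $\beta\le C\eps^2$. Call $w$ \emph{close} if $\dist(\Phi_wx_0,x_g)\le\tau/L$. Consider four events:
\begin{enumerate}
\item $e_J(x_g)>\tau$;
\item no candidate is close;
\item the first close candidate is bad;
\item some bad candidate has planning cost at most $2\tau$.
\end{enumerate}
Suppose none occurs. The first close candidate has cost at most $2\tau$, so $\hat w$ has cost at most $2\tau$ and is not bad. Then $D(\Phi_{\hat w}x_0,x_g)\le3\tau$ and $D_J(\Phi_{\hat w}x_0,x_g)\le\eta$. By separation, the plan succeeds.

Event 1 has probability at most $C\eps^2$. By \eqref{eq:minor}, given $x_0$ and $x_g$, a candidate is close with probability at least $cL^{-d}$. So event 2 has probability at most $\exp(-cNL^{-d})$. The first close candidate is a uniform word conditioned on being close. Event 3 thus has probability at most $CL^d\,\Prob(w\text{ is bad and close})$. Integrating first over $x_g$ bounds this by $C\beta$.

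For event 4, fix $\zeta>0$ and call a goal \emph{crowded} if $\mu\{y:D(y,x_g)\le1\}>\zeta$. This has probability at most $Q/\zeta$. For any latent vector $z$, the uncrowded goals with $\|f(x_g)-z\|\le2\tau$ have measure at most $\zeta$, because they all lie within latent distance $4\tau\le1$ of any one of them. The goal is independent of $x_0$ and the candidates, so event 4 has probability at most $Q/\zeta+N\beta\zeta$. Optimizing $\zeta$ gives $2\sqrt{N\beta Q}$.

For the last claim, take $N=\lceil CL^d\log L\rceil$ with $C$ large.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
By Lemmas \ref{lem:floor} and \ref{lem:sep}(a), the model is $(J,\eta)$-separating. Lemma \ref{lem:plan} gives the first claim, since $Q\le8\Risk$ and $\eps^2\le\eps\sqrt{N\Risk}$.

Under the additional assumptions, $e$ is $CL$-Lipschitz on $\X\times\A$. A value $e(x,a)=t$ therefore forces $\eps^2\ge ct^2(t/L)^{d+m}$. If the constant in the hypothesis is small enough, then $e_J$, and $\err$ for words of length $T$, are at most $\tau=\eta/5$ everywhere. A word that reaches the goal has cost at most $\tau$, and hence so does a minimizing word $w$. Then $D_J(\Phi_wx_0,x_g)\le4\tau<\eta$, and separation gives the claim.
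\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Give $\mathcal Y$ a Riemannian metric. Since $P$ is a surjective submersion of compact manifolds, $\nu=P_*\mu$ has a continuous positive density, and $\Psi_ay$ is smooth in $(y,a)$. Take $F$ from Lemma \ref{lem:iso}, and set $f=F\circ P$ and $G(x,a)=f(\Phi_ax)$. The encoder has Lipschitz constant $Ck^{1/s}\le L/2$. The two-sided bound of that lemma gives
\[
\|F(\Psi_ay)-F(\Psi_ay')\|\le C\|F(y)-F(y')\|,
\]
so \eqref{eq:adm} holds if $\Lambda_0\ge C$. We have $\eps=0$, and the uniformity term equals $\E\, G^\top(I/k)G=1/k$. This is optimal by Lemma \ref{lem:floor}.

Now let $P$ be proper. Given $P(x_g)$, the terminal state of the planner is independent of $x_g$. It suffices to show that the conditional law of $\mu$ on any fiber gives mass at most $1/2$ to every open ball of radius $r_0$. If $s<d$, this mass is at most $Cr_0^{d-s}$, by a finite cover with submersion charts.

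If $s=d$, then $P$ is a covering with $q\ge2$ sheets, and each $\Phi_a$ maps fibers onto fibers. The conditional weight of a point in its fiber is a continuous function on $\X$. It is invariant under every $\Phi_a$, because $\Phi_a$ preserves both $\mu$ and the partition into fibers. By controllability it is constant, so it equals $1/q$. Choose $r_0$ so that distinct points of a fiber are at least $2r_0$ apart.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is trivial if $d_*=0$, and follows from Theorem \ref{thm:opt} otherwise. The upper bound follows from (i) and (ii).

Let $R_k$ be the minimum risk on $\M(k,L)$. Theorem \ref{thm:opt} for the identity factor gives $k_1=\lfloor c_1L^d\rfloor$, with $0<c_1\le1$, such that
\[
R_k=1/k\quad(k_0\le k\le k_1),\qquad R_k\le C_1L^{-d}\quad(k\ge k_1).
\]

\emph{Part (i) for $k_0\le k\le k_1$.} By Lemma \ref{lem:floor}, a minimizer has $\eps=0$ and $Q\le8/k$. For almost every $a$, continuity in $x$ gives $G(x,a)=f(\Phi_ax)$ for all $x$. The closed relation $f(x)=f(y)$ is therefore preserved by almost every action, and by continuity by all actions.

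If $f$ is not injective, Lemma \ref{lem:quot} gives a proper factor. Taking $\delta=1/L$ there gives $Q\ge cL^{-d_*}$, which is impossible for $k\ge CL^{d_*}$. So $f$ is injective, and its inverse is continuous. Rollouts are almost surely exact, and by \eqref{eq:minor} the least cost among $N$ candidates tends to zero almost surely. Hence $\Reg_N\to0$.

\emph{Part (i) for $k>k_1$.} A minimizer has $\eps^2\le C_1L^{-d}$ and $Q\le8C_1L^{-d}$. Lemmas \ref{lem:sep}(b) and \ref{lem:plan} give \eqref{eq:good}.

\emph{Part (ii).} Take $\eta,r'$ from Lemma \ref{lem:sep}(c). Fix a smooth embedding $u$ of $\X$ into the unit sphere of some $\R^\ell$, with $K_u(x,y):=u(x)^\top u(y)\ge0$, and put $D_u(x,y)=\|u(x)-u(y)\|$. By compactness, $D_u(\Phi_ax,\Phi_ay)\le\Lambda_1D_u(x,y)$ for some $\Lambda_1$. We require $\Lambda_0^2\ge2\Lambda_1^2$. We claim that if $k\ge L^d$ and some minimizer $(f,g)$ is not $(H,\eta)$-separating, then
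\begin{equation}\label{eq:drop}
R_{(\ell+1)k}\le R_k-c_2L^{-d}.
\end{equation}

Let $\Omega$ be the event that $\dist(x^+,x')\ge r'$, $D(x^+,x')\le1/2$ and $e(x,a)\le1/4$. For any $p$, the set $\{q:D(p,q)\le1/2\}$ has measure at most $\sqrt Q$, since its Cartesian square lies in $\{D\le1\}$. As $x'$ is independent of $(x,a)$, for large $L$ we get
\begin{equation}\label{eq:omega}
\Prob(\Omega)\ge Q_{\rm far}-16\eps^2\sqrt Q\ge cL^{-d}-CL^{-3d/2}\ge c'L^{-d}.
\end{equation}

Define $\tilde f=f\otimes u$ and $\tilde G(x,a)=G(x,a)\otimes u(\Phi_ax)$. The prediction error is unchanged, and the integrand of the uniformity term is multiplied by $K_u(x^+,x')^2\le1$. On $\Omega$ this multiplier is at most $1-c$, while $G(x,a)^\top f(x')\ge7/8-1/4$. The risk therefore falls by at least $cL^{-d}$.

We check \eqref{eq:adm}. With $K=f(x)^\top f(y)$, and all distances evaluated at $(x,y)$, we have
\[
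\tilde D^2=2-2KK_u=D^2+KD_u^2,\qquad
\|\tilde G(x,a)-\tilde G(y,a)\|^2\le\Lambda^2D^2+\Lambda_1^2D_u^2 .
\]
If $K\ge1/2$, the last expression is at most $\Lambda^2\tilde D^2$. If $K<1/2$, then $\tilde D\ge1$, and \eqref{eq:adm} follows from $\Lambda\ge2$.

The squared Lipschitz constant of $\tilde f$ is at most $L^2+C$. To restore the constraint, let $(f_1,G_1)\in\M(k_1,L/2)$ be the model of Theorem \ref{thm:opt} for the identity factor, and form
\[
\big(\sqrt{1-t}\,\tilde f,\ \sqrt t\,f_1\big),\qquad\big(\sqrt{1-t}\,\tilde G,\ \sqrt t\,G_1\big).
\]
This preserves the norms and \eqref{eq:adm}, and uses at most $(\ell+1)k$ coordinates. For $t=C'L^{-2}$, the squared Lipschitz constant is at most $(1-t)(L^2+C)+tL^2/4\le L^2$. By convexity of the square, the risk is at most the corresponding mixture of the two risks, so it increases by $O(L^{-d-2})$. This proves \eqref{eq:drop}.

Finally, consider the dimensions $(\ell+1)^i\lceil L^d\rceil$ for $i\ge0$. Their optimal risks lie in $[0,C_1L^{-d}]$, so \eqref{eq:drop} fails for some $i\le C_1/c_2+1$. At that dimension every minimizer is $(H,\eta)$-separating, and Lemma \ref{lem:plan} gives \eqref{eq:good}.
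\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The loss takes values in $[0,5]$. By the Rademacher bound \citep[Theorem 3.3]{mohri}, applied in both directions, with probability at least $1-\delta$ the empirical and population risks differ by at most $2\mathfrak R_n+5\sqrt{\log(2/\delta)/(2n)}$ uniformly on $\mathcal H$. On this event $\Risk(\hat f,\hat g)\le1/k+\Delta$, and Lemma \ref{lem:floor} gives $\eps^2\le2\Delta$. Now apply Theorem \ref{thm:cert}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
If $D(x^+,x')\le1$, the loss is at least $e^2+\exp(-(1+e)^2)$, where $e=e(x,a)$. Splitting at $e=0.4$ shows that this is at least $1/8$. Hence $Q\le8\Risk_G$.

By Whitney's theorem there is a smooth embedding $\iota:\X\to\R^{2d}$. Scale it to be $1$-Lipschitz with values in the unit ball. The model $f_0=L\iota$, $G_0(x,a)=f_0(\Phi_ax)$ satisfies \eqref{eq:adm} if $\Lambda_0$ is large enough. Its risk is at most $\E\exp(-cL^2\dist(x^+,x')^2)\le CL^{-d}$. Thus for $k\ge2d$, every minimizer has $\eps^2,Q=O(L^{-d})$. If $d_*<d$, Lemmas \ref{lem:sep}(b) and \ref{lem:plan} finish the proof.

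If $d_*=d$, take $\eta,r'$ from Lemma \ref{lem:sep}(c). Call $k\ge2d$ \emph{exceptional} if some minimizer $(f,g)$ is not $(H,\eta)$-separating. Lemma \ref{lem:plan} covers all other $k$. For an exceptional $k$, split the repulsion term of that minimizer as $U_{\rm near}+U_{\rm far}$, according to whether $\dist(x^+,x')<r'$. The estimate \eqref{eq:omega} applies, and the integrand is at least $\exp(-1)$ on $\Omega$. So $U_{\rm far}\ge cL^{-d}$.

With $t=1/L$, the pair $(\sqrt{1-t}\,f,\sqrt t\,f_0)$, $(\sqrt{1-t}\,G,\sqrt t\,G_0)$ defines a model in $\M_G(k+2d,L)$ with no larger prediction error. By Jensen's inequality, its repulsion term is at most
\[
U_{\rm near}^{\,1-1/L}+\exp(-cL)\le U_{\rm near}+O(L^{-d-1}\log L).
\]
Here we used $U_{\rm near}\le CL^{-d}$ and the fact that $v^{1-1/L}-v$ is increasing on $[0,1/4]$. The optimal risk thus falls by at least $cL^{-d}$ between $k$ and $k+2d$. It is nonincreasing in $k$ and lies in $[0,CL^{-d}]$, so the number of exceptional values is bounded.
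\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rotor}]
Each $\Phi_a$ is a composition of two shears, so it preserves volume. Since $4>\pi$, an interior action can produce any next angle vector, and the map from the action to that vector is a local diffeomorphism. The pair $(\theta^{t-1},\theta^t)$ gives coordinates for the state at time $t$. Hence Assumption \ref{ass} holds with $H=2$, and every interior word of length at least two is regular everywhere.

\emph{No field.} If $\kappa_1=0$, adding $\pi$ to all angles is a fixed-point-free involution that commutes with the dynamics. Its quotient is a proper factor of dimension $2b$, so $d_*=d_\circ=2b$.

\emph{Coupled rotors.} Suppose $\kappa_1\ne0$, and either $\kappa_2\ne0$ or $b=1$. Drive two distinct states by the same actions. Let $\theta^t$ be the angles of the first and $\theta^t+u^t$ those of the second. Then
\begin{equation}\label{eq:diff}
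u^{t+1}=2u^t-u^{t-1}+\nabla U(\theta^t+u^t)-\nabla U(\theta^t).
\end{equation}
We claim that for $u\ne0$, the map $\theta\mapsto\nabla U(\theta+u)-\nabla U(\theta)$ has an invertible Jacobian somewhere. After lifting $u$ to $\R^b$, the Jacobian is
\[
\sum_\alpha2\kappa_\alpha\sin(\alpha^\top u/2)\sin(\alpha^\top\theta+\alpha^\top u/2)\,\alpha\alpha^\top ,
\]
where $\alpha$ ranges over the vectors $\mathbf e_i$, with $\kappa_\alpha=\kappa_1$, and $\mathbf e_i-\mathbf e_j$ for $i<j$, with $\kappa_\alpha=\kappa_2$. This is a reduced weighted Laplacian of the complete graph on $\{0,\dots,b\}$. Put $u_0=0$. The edges whose weights are not identically zero are those with $u_i\ne u_j$ modulo $2\pi$, and they form a connected spanning graph.

By the matrix-tree theorem, the determinant is the sum, over the spanning trees of this graph, of the products of the weights. Choose a linear functional $\lambda$ for which the numbers $|\lambda(\alpha)|$ are positive and distinct. A unique tree maximizes $\sum|\lambda(\alpha)|$. In the Fourier expansion of the determinant, the frequency with the largest value of $\lambda$ therefore occurs exactly once and cannot cancel. This proves the claim.

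The two states remain distinct, so $u^t\ne0$ for $t=1$ or $t=2$. Choose $\theta^t$ so that the Jacobian for $u^t$ is invertible and, after a small perturbation, $u^{t+1}\ne0$. Then choose $\theta^{t+1}$ so that the Jacobian for $u^{t+1}$ is invertible. By \eqref{eq:diff}, the map $(\theta^t,\theta^{t+1})\mapsto(u^{t+1},u^{t+2})$ has an invertible block triangular differential. The angles $\theta^{t+2}$ and $\theta^{t+3}$ are free, and for fixed $\theta^{t+2}$ the map $(u^{t+1},u^{t+2})\mapsto(u^{t+2},u^{t+3})$ is a diffeomorphism. So a single link of length $t+3$ has rank $4b$, and $d_*=d_\circ=0$.

\emph{Independent rotors.} If $\kappa_1\ne0$ and $\kappa_2=0$, forgetting one rotor is a proper factor, so $d_*\ge2b-2$. Two distinct states differ in some rotor. Apply the case $b=1$ to that rotor, and vary the last two angles of each other rotor. This gives a link of rank at least $4+2(b-1)$, so $d_\circ\le2b-2$.

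The values of $k_*(L)$ follow from Theorem \ref{thm:main}.
\end{proof}

\end{document}
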